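# The Rate-Distortion Risk at Several Terminals: A Markov Lemma for All Good Codes on Memoryless Data without Pairwise Common Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several terminals hold correlated memoryless data, and each stream is compressed by a code that nearly attains its own rate-distortion (RD) function. The RD risk of a downstream estimator treats the compression errors as conditionally independent given the data. This is justified for independently drawn codebooks, but the terminals may use the same code, or codes designed together. We ask for which data such coordination can change the risk.

Consider finite alphabets, finite distortion measures, and a unique optimal test channel at each terminal's operating slope. Suppose that no two terminals have a Gács–Körner common part. Then, for all codes whose total excess over the RD bounds is $\delta$ per symbol, the posterior of the data is within relative entropy $O(n\delta)$ of the memoryless RD posterior. For every bounded additive loss, the least risk of any estimator is within $O(\sqrt\delta)$ of the Bayes RD risk. The constants do not depend on the blocklength $n$. One terminal's data may be a function of the others' data, and every encoder may see all the data.

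The condition on pairs is also necessary under Hamming distortion at low distortion levels, and at all nontrivial levels for binary data. The same dichotomy holds for jointly Gaussian scalar observations under squared error, including those with singular covariance.

**Index Terms.** Compress and estimate; multiterminal source coding; Markov lemma; common information; hypercontractivity.

## I. Introduction

Data are often compressed at several locations before anyone decides what to infer from them. Each location then uses a good code for its own data, that is, a code approaching Shannon's rate-distortion (RD) function. For a single location, Kipnis, Rini and Goldsmith [1] proposed to predict the performance of a later estimator by its *RD risk*. This is the risk obtained when the code is replaced by the RD-achieving test channel. They gave conditions under which the prediction is correct, and left the multiterminal case for future work.

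With $m$ terminals, the natural prediction replaces the $m$ codes by $m$ *independent* test channels. However, goodness is a property of each code separately, and does not visibly constrain how the errors of different codes are related. We study the following question: for which data does the optimality of each compressor force their errors to be independent?

### Independent vs. Coordinated Compressors

For independently drawn random codebooks, independence is the content of the Markov lemma of Berger and Tung [2]. At the other extreme, two terminals that apply the same code to the same data make identical errors.

Between these cases lie data with exact constraints among three or more terminals, such as $Y_3=Y_1\oplus Y_2$. Using a common linear or lattice code is known to outperform independent codebooks in problems with this kind of structure [3], [4]. One might therefore expect the risk to depend on the codes. Under the assumptions stated below, it does not. The only obstruction is a common part, in the sense of Gács and Körner [5], between *two* terminals.

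### Example: Seven Terminals and a Hamming Code

At each time, a uniformly random word of the cyclic $[7,4]$ Hamming code is drawn, and terminal $j$ observes its $j$th bit. Each terminal compresses its bits at rate $4/7$ bit per symbol. The least possible bit error rate is then $D\approx0.088$. The downstream task is to recover the words.

The total rate suffices for perfect recovery, since the terminals could take turns sending four cyclically consecutive bits. Perfect recovery also looks compatible with optimal compression. Indeed $7D<1$, so the terminals might arrange never to err at the same time.

Theorem 1 rules this out. For any seven codes that approach distortion $D$ at this rate, the least word error rate of any estimator converges to
$$
1-(1-D)^7-7D(1-D)^6\approx0.12, \tag{1}
$$
which is its value under independent errors. This remains true if a central encoder chooses all seven messages.

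### Related Works

For one terminal, Weissman and Ordentlich [6] identified the empirical distribution of good codes. Schieler and Cuff [7] and Kostina and Verdú [8] compared the posterior induced by a good code with the backward test channel. Proposition 3 below is a version of the identity in [8]. Song, Özgür and Weissman [9] derived the exact loss of compression-based denoisers. The equivalence theorems of [1] compare forward channels instead. They assume a Lipschitz estimator and convergence of the code's output distribution.

Single-letter expressions for multiterminal compress-and-estimate coding were studied in [10], [11]. Wagner, Kelly and Altuğ [12] showed that a common part lets encoders coordinate in a way that the Berger–Tung scheme does not capture.

The closest work is that of Shirani and Pradhan [13]. For two binary terminals, they show that codes drawn from single-letter random ensembles preserve only single-letter correlation, even when both terminals use the same code. Their statements hold with high probability over an ensemble with prescribed independence and symmetry properties. Bounds based on maximal correlation [14] or strong data processing [15] apply to all codes, but do not determine the joint law of the outputs. We are not aware of an earlier result that determines this law, or the joint posterior, for all good codes at $m$ terminals.

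Our main tool is the entropy form of hypercontractivity [16], [17]. The induction on terminals resembles the local-to-global arguments used for entropy factorization [18]. The converse uses a common first layer, as in Zhang and Berger's work on multiple descriptions [19] and in [12].

### Contributions

Lemma 1 bounds the deviation of the posterior given a set of messages by the deviations given its subsets. Starting from single terminals, it gives a bound linear in the excess of the codes whenever no pair has a common part.

For finite alphabets with unique optimal test channels, Theorem 1 turns this into bounds on the joint type, on the risk for bounded additive losses, and on all joint entropies of the messages. Theorem 2 constructs good codes that violate the equivalence when a common part has unbiased estimates from two of the reproductions. For Hamming distortion at low distortion levels, the two theorems give a necessary and sufficient condition. Theorem 3 gives the corresponding condition for jointly Gaussian data under squared error.

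### Paper Organization

Section II formulates the problem, and Section III presents the posterior bound. Sections IV and V treat discrete and Gaussian data. Section VI concludes. The longer proofs are in the appendices.

### Notation

Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. Subscripts index terminals and parentheses index time. Bold letters denote sequences, as in $\mathbf Y_j=(Y_j(1),\dots,Y_j(n))$. For $S\subseteq[m]=\{1,\dots,m\}$ we write $z_S=(z_j)_{j\in S}$. The subscript is omitted when $S=[m]$.

## II. Problem Formulation

Let $(\theta(i),Y(i))$, $i=1,\dots,n$, be independent copies of $(\theta,Y)$. Here $\theta$ is the signal and $Y=(Y_1,\dots,Y_m)$ is the data, with law $P$. Both $m$ and $P$ are fixed as $n$ grows. Throughout, we work in one of the two special cases described at the end of this section.

### A. Compression Setup

A code for terminal $j$ consists of a finite-valued message $M_j=f_j(\mathbf Y)$ and a reproduction $\mathbf Z_j=g_j(M_j)$. The encoder $f_j$ may depend on the data of all terminals. We call the codes *separate* if each $f_j$ depends only on $\mathbf Y_j$.

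Codes are deterministic. The risk bounds below extend to randomized codes by conditioning on their randomness.

### B. Rate-Distortion Setup

Terminal $j$ has a distortion measure $d_j$, an RD function $R_j$, and a target distortion $D_j$. Let $-\beta_j<0$ be the slope of a supporting line of $R_j$ at $D_j$. The RD-achieving channel has the form $W_j(dz|y)=w_j(y,z)Q_j(dz)$, where
$$
w_j(y,z)=\frac{e^{-\beta_jd_j(y,z)}}{\int e^{-\beta_jd_j(y,z')}Q_j(dz')}.
$$
We use the standard optimality conditions [20, Ch. 2 and 4]:
$$
c_j(z)\equiv\mathbb E\,w_j(Y_j,z)\le1,
\qquad
R_j(D_j)+\beta_jD_j=-\mathbb E\log\int e^{-\beta_jd_j(Y_j,z)}Q_j(dz). \tag{2}
$$
Moreover, $c_j=1$ on the support of $Q_j$.

The *excess* of the code of terminal $j$ is
$$
\delta_j\equiv\frac{H(M_j)}n-R_j(D_j)
+\beta_j\Big(\frac1n\sum_{i=1}^n\mathbb E\,d_j(Y_j(i),Z_j(i))-D_j\Big). \tag{3}
$$
It is nonnegative by Proposition 3. We put $\delta=\sum_j\delta_j$ and call a sequence of codes *good* if $\delta\to0$. This includes all fixed- or variable-length codes whose rates approach $R_j(D_j)$ and whose distortions approach $D_j$.

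### C. The Rate-Distortion Risk

Let $(Y,Z^*)$ have the law
$$
P^*(dy,dz)=P(dy)\prod_{j=1}^mW_j(dz_j|y_j),
$$
with $Z^*$ conditionally independent of $\theta$ given $Y$. Given a loss $\ell$, a symbolwise estimator $\phi$ has RD risk and compress-and-estimate (CE) risk
$$
D^*_\phi=\mathbb E\,\ell(\theta,\phi(Z^*)),
\qquad
D^{\mathsf{CE}}_\phi=\frac1n\sum_i\mathbb E\,\ell\big(\theta(i),\phi(Z(i))\big).
$$
The Bayes RD risk is $D^*=\inf_\phi D_\phi^*$. The Bayes CE risk is
$$
D^{\mathsf{CE}}=\inf_{\hat{\boldsymbol\theta}}\frac1n\sum_i\mathbb E\,\ell\big(\theta(i),\hat\theta(i)\big).
$$
This infimum is over *all* functions $\hat{\boldsymbol\theta}$ of the messages, including those tailored to the codes.

For every $S\subseteq[m]$ and every $z_S$, define the probability measure
$$
\pi_S(dy|z_S)\ \propto\ P(dy)\prod_{j\in S}w_j(y_j,z_j). \tag{4}
$$
It is a version of the law of $Y$ given $Z_S^*=z_S$, and $\pi_\emptyset=P$. Put $\Pi_S(\cdot|\mathbf z_S)=\bigotimes_i\pi_S(\cdot|z_S(i))$. The deviation of the true posterior from this product is
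$$
\Delta_S\equiv\mathbb E\,\mathrm{KL}\big(P_{\mathbf Y|M_S}\,\big\|\,\Pi_S(\cdot|\mathbf Z_S)\big).
$$
Since $M_S$ is a function of $\mathbf Y$,
$$
\Delta_S=H(M_S)-\sum_i\mathbb E\log\frac{d\pi_S(\cdot|Z_S(i))}{dP}(Y(i)). \tag{5}
$$
This is finite in both special cases. There are finitely many reproductions, and the logarithm is bounded or quadratic in $Y(i)$.

Our condition on the data concerns only pairs of terminals.

**Assumption A-GK** (no pairwise common part). For all $j\ne k$, every random variable that is almost surely equal both to a function of $Y_j$ and to a function of $Y_k$ is almost surely constant.

### D. Special Case I: Discrete Memoryless Setting

The data and reproduction alphabets are finite, and each $d_j$ takes finite values. The alphabet $\mathcal Y_j$ is the support of $Y_j$, but the support $\Omega$ of $P$ need not be a product set. Each $D_j$ lies strictly between the least achievable distortion and the zero-rate distortion. The loss takes values in $[0,1]$. In this setting we also use the following assumption.

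**Assumption A-RD** (uniqueness at the operating slope). For each $j$, the channel $W_j$ is the only minimizer of $I(Y_j;Z_j)+\beta_j\mathbb E\,d_j(Y_j,Z_j)$.

Strict concavity of the logarithm makes the denominator of $w_j$ unique. Hence A-RD holds whenever the matrix $(e^{-\beta_jd_j(y,z)})_{y,z}$ has linearly independent columns. This is always so for Hamming distortion.

A-RD is slightly stronger than uniqueness at distortion $D_j$. It also excludes a linear segment of $R_j$ with slope $-\beta_j$, on which terminals could coordinate by time sharing.

### E. Special Case II: Quadratic Gaussian Setting

The vector $(\theta,Y)\in\mathbb R^r\times\mathbb R^m$ is centered Gaussian, with $\mathbb EY_j^2=1$. Its covariance may be singular. The distortion measures and the loss are squared errors, and $0<D_j<1$. Then $\beta_j=1/(2D_j)$, $Q_j=\mathcal N(0,1-D_j)$, $c_j\equiv1$, and
$$
w_j(y,z)=D_j^{-1/2}\exp\Big(\frac{y^2}2-\frac{(y-z)^2}{2D_j}\Big). \tag{6}
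$$
Here A-GK means that $|\mathbb EY_jY_k|<1$ for all $j\neq k$.

## III. Entropy Subadditivity and Preliminary Results

### A. Subadditivity Inequalities

For a law $\mu$ of $Y$, let $\mu_j$ denote the law of $Y_j$.

**Definition 1.** The law $\mu$ is $\mathsf{Sub}_S(\lambda)$ if every $\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$ satisfies
$$
\sum_{j\in S}\mathrm{KL}(\nu_j\|\mu_j)\le\lambda\,\mathrm{KL}(\nu\|\mu).
$$

By data processing, every law is $\mathsf{Sub}_S(|S|)$. We need a strictly smaller constant that does not depend on $n$. The next two propositions are forms of known results [16], [17], and we include proofs for completeness.

**Proposition 1** (tensorization). *If $\mu^1,\dots,\mu^n$ are $\mathsf{Sub}_S(\lambda)$, then so is $\bigotimes_i\mu^i$, with $\mathbf Y_j$ in the role of $Y_j$.*

*Proof.* Let $\mathbf Y\sim\nu$, and let $\nu^i$ be the conditional law of $Y(i)$ given $Y(1),\dots,Y(i-1)$. The chain rule and convexity give
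$$
\mathrm{KL}\Big(\nu_j\,\Big\|\,\bigotimes_i\mu_j^i\Big)\le\sum_i\mathbb E\,\mathrm{KL}(\nu^i_j\|\mu^i_j).
$$
Sum over $j\in S$, apply the hypothesis to each $\nu^i$, and use the chain rule again. ∎

**Proposition 2.** *In either special case, assume A-GK. For every $S$ with $|S|\ge2$ there is $\lambda_S<|S|$ such that $\pi_S(\cdot|z_S)$ is $\mathsf{Sub}_S(\lambda_S)$ for all $z_S$.*

The proof is in Appendix A.

### B. Subadditivity and the Posterior

For one terminal, the deviation of the posterior is controlled by the excess.

**Proposition 3** (cf. [8]). *Every code satisfies*
$$
\Delta_{\{j\}}+\sum_i\mathbb E\log\frac1{c_j(Z_j(i))}=n\delta_j, \tag{7}
$$
*and both terms on the left are nonnegative.*

*Proof.* By (2) and (3),
$$
\sum_i\mathbb E\log w_j(Y_j(i),Z_j(i))=H(M_j)-n\delta_j.
$$
Substitute this in (5), using $d\pi_{\{j\}}/dP=w_j/c_j$. ∎

The next lemma passes from one terminal to many. Its proof is in Appendix B.

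**Lemma 1.** *In either special case, assume A-GK. For all $n$, all codes, and all $S$ with $|S|\ge2$,*
$$
(|S|-\lambda_S)\,\Delta_S\le\sum_{j\in S}\big(\Delta_{S\setminus j}+n\delta_j\big). \tag{8}
$$
*Consequently, for every nonempty $S$,*
$$
\Delta_S\le C_{|S|}\;n\sum_{j\in S}\delta_j,
\qquad
C_1=1,\quad C_s=\frac{(s-1)C_{s-1}+1}{s-\max_{|S|=s}\lambda_S}. \tag{9}
$$

The idea is to reveal the data $\mathbf Y_j$ of one terminal. The message $M_j$ then carries almost no information, and the factor $w_j$ drops out of (4). What remains is the problem with one message fewer. Subadditivity shows that a deviation which is small after each such revelation was small to begin with.

Only one terminal is revealed at a time. This is why the argument does not require $Y_j$ to retain any randomness given all the other terminals.

## IV. Discrete Memoryless Setting

Let $\hat\tau$ be the empirical distribution of the pairs $(Y(i),Z(i))$, $i\le n$. The following theorem is proved in Appendix C.

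**Theorem 1.** *In the discrete setting, assume A-RD and A-GK. There is a constant $C$, depending only on $P$ and $(d_j,\beta_j)_{j\le m}$, such that the following hold for all $n$, all codes, and all $S\subseteq[m]$.*

(i) *Posterior:* $\Delta_S\le Cn\delta$.

(ii) *Joint type:*
$$
\|\mathbb E\hat\tau-P^*\|_1\le C\sqrt\delta,
\qquad
\mathbb E\|\hat\tau-P^*\|_1\le C\sqrt{\delta+1/n}.
$$

(iii) *Risk: for every signal $\theta$, every loss with values in $[0,1]$, and every symbolwise estimator $\phi$,*
$$
|D_\phi^{\mathsf{CE}}-D_\phi^*|\le C\sqrt\delta,
\qquad
|D^{\mathsf{CE}}-D^*|\le C\sqrt\delta.
$$

(iv) *Entropy:*
$$
\Big|\frac1nH(M_S)-I(Y;Z_S^*)\Big|\le C(\delta+\sqrt\delta).
$$

In the other direction, a common part can be used to coordinate good codes. The proof of the next theorem is in Appendix D.

**Theorem 2.** *In the discrete setting, suppose there are $j\ne k$, real functions $\psi_j,\psi_k$, and a nonconstant function $u$ on $\Omega$ such that*
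$$
\mathbb E[\psi_j(Z_j^*)\mid Y]=\mathbb E[\psi_k(Z_k^*)\mid Y]=u(Y). \tag{10}
$$
*Then there are separate good codes, with rates tending to $R_l(D_l)$ and distortions tending to $D_l$ at every terminal $l$, for which $\hat\tau$ converges in probability to a law other than $P^*$. For $\theta=Y$ and a suitable loss with two actions, these codes satisfy $\limsup_nD^{\mathsf{CE}}<D^*$.*

**Corollary 1.** *Let every terminal use Hamming distortion, with*
$$
0<D_j<(|\mathcal Y_j|-1)\min_y\Pr(Y_j=y).
$$
*Then $D^{\mathsf{CE}}\to D^*$ for all good codes, all signals and all bounded losses if and only if A-GK holds. The same is true if only separate codes are allowed.*

*Proof.* Sufficiency is Theorem 1. In the stated range, $Q_j$ has full support and the backward channel is the symmetric channel with error probability $D_j$ [20]. Hence $W_j$ is an invertible square matrix, and every function of $Y_j$ has the form $\mathbb E[\psi_j(Z_j^*)|Y_j]$. Any nonconstant common part therefore gives (10), and Theorem 2 applies. ∎

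For binary terminals, the range in Corollary 1 contains all nontrivial distortion levels. The equivalence then holds exactly when no two terminals observe identical or complementary bits.

### A. Discussion

Part (iii) of Theorem 1 contains both an achievability statement and a converse. The symbolwise Bayes rule for $P^*$ needs no knowledge of the codes, and no estimator that knows them does asymptotically better. We need neither a Lipschitz condition nor a condition on the output distribution, because we compare posteriors. Given the messages, any estimate is a constant.

The order $\sqrt\delta$ cannot be improved. Take one fair bit under Hamming distortion and loss, with $\theta=Y$. A long code that is optimal at distortion $D+\varepsilon$ has excess $O(\varepsilon^2)$ and changes the risk by $\varepsilon$.

Part (iv) gives, for good codes,
$$
\frac1nH(M_S\mid M_{S^c})\to I(Y;Z_S^*\mid Z_{S^c}^*).
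$$
Thus separate good codes, followed by Slepian–Wolf coding of their messages, yield exactly the Berger–Tung rates of the channels $W_j$. There is no conflict with the gains in [3], [4], where the decoder recovers only a function of the quantized data.

Since the encoders may cooperate, Theorem 1 also applies to multiple descriptions. Under its assumptions, it determines the central distortion when description $j$ is optimal for the component $Y_j$. The problem in [19] has $Y_1=Y_2$ and lies outside A-GK.

### B. Example: Binary Data with Parity Constraints

Let $Y$ be uniform on a binary linear code of length $m$ whose generator matrix has distinct nonzero columns. Any two coordinates are independent fair bits, so A-GK holds however many parity checks there are.

Under Hamming distortion at a level $D\in(0,1/2)$, each $W_j$ is a binary symmetric channel with crossover probability $D$. Take $\theta=Y$ and the zero-one loss. By Theorem 1, for all good codes $D^{\mathsf{CE}}$ converges to the maximum-likelihood word error probability of the linear code on this channel. For the Hamming code this is (1).

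## V. Quadratic Gaussian Setting

Let $\phi^*(z)=\mathbb E[\theta|Z^*=z]$, which is linear in $z$. The following theorem is proved in Appendix E.

**Theorem 3.** *Consider the quadratic Gaussian setting.*

(i) *Suppose that $|\mathbb EY_jY_k|<1$ for all $j\ne k$, and let $C_m$ be as in (9). For all $n$ and all codes,*
$$
\Big|\sqrt{D^{\mathsf{CE}}}-\sqrt{D^*}\Big|\le\sqrt{2C_mD^*\delta}.
$$
*The same bound holds with $D^{\mathsf{CE}}_{\phi^*}$ in place of $D^{\mathsf{CE}}$.*

(ii) *Suppose that $|\mathbb EY_jY_k|=1$ for some $j\ne k$. Then there are separate good codes for which $\lim_nD^{\mathsf{CE}}>D^*$ when $\theta=Y_j$.*

### A. Discussion

No observation noise is needed in part (i). The data of all $m$ terminals may span a space of dimension two.

The constants are explicit. Appendix A shows that one may take $\lambda_S=|S|-1+|\varrho|$, where $\varrho$ is the conditional correlation, given $Z_S^*$, of the data of any two terminals in $S$. In particular, $C_2=2/(1-|\varrho|)$.

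### B. Example: Noiseless Redundant Measurements

Let $\theta\sim\mathcal N(0,I_r)$ and $Y_j=\langle a_j,\theta\rangle$. Assume that the $a_j$ are pairwise nonparallel unit vectors with $\sum_ja_ja_j^\top=(m/r)I_r$. Each terminal uses rate $R$, so $D_j=e^{-2R}$.

The variable $Z_j^*/(1-D_j)$ equals $Y_j$ plus independent Gaussian noise of variance $1/(e^{2R}-1)$. Hence, for all good codes,
$$
D^{\mathsf{CE}}\to\frac r{1+\frac mr(e^{2R}-1)}.
$$
When redundant measurements are quantized by scalar quantizers, nonlinear consistent reconstruction can improve substantially on linear reconstruction [21]. For fixed $m$, this advantage vanishes as the quantizers approach the RD bound, even if all terminals use the same quantizer.

## VI. Conclusions

In the two memoryless settings considered here, individually optimal compressors act on downstream additive losses as independent test channels, provided that no two terminals have a common part. The discrete case also assumes A-RD. Constraints among three or more terminals do not alter this conclusion, and neither does cooperation between the encoders. The condition on pairs is necessary for Gaussian data, and for Hamming distortion in the range of Corollary 1.

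Several questions remain. For general finite distortion measures, our theorems do not decide the case in which a common part exists but (10) has no nonconstant solution. The constants in (9) may grow rapidly with $m$, so the results do not address a number of terminals that grows with $n$. Finally, Proposition 1 uses independence over time, and data with memory would require a substitute for it.

## Appendix A: Proof of Proposition 2

Fix distinct $j,k\in S$ and put $\mu=\pi_S(\cdot|z_S)$. By data processing for the remaining coordinates, it suffices to find $\kappa>0$, independent of $z_S$, such that
$$
\mathrm{KL}(\nu_j\|\mu_j)+\mathrm{KL}(\nu_k\|\mu_k)\le(2-\kappa)\,\mathrm{KL}(\nu\|\mu). \tag{11}
$$

*Discrete setting.* All the $w_l$ are positive, so $\mu$ has support $\Omega$. Let $\mu_{\min}$ be its least positive mass. Moments below are taken under $\mu$. By A-GK, the quadratic form
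$$
g\mapsto\mathbb E\operatorname{Var}(g|Y_j)+\mathbb E\operatorname{Var}(g|Y_k)
$$
vanishes only on constants. It is therefore at least $\gamma\operatorname{Var}(g)$ for some $\gamma>0$.

Write $\operatorname{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. Under any probability measure, $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$ for $g\ge0$. Indeed, after normalizing to $\mathbb Eg^2=1$, Jensen's inequality gives
$$
\operatorname{Ent}(g^2)\ge-\log(\mathbb Eg)^2\ge1-(\mathbb Eg)^2.
$$

Now take $g=\sqrt{d\nu/d\mu}$. The chain rule and the preceding inequality give
$$
\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu_j\|\mu_j)=\mathbb E\operatorname{Ent}(g^2|Y_j)\ge\mathbb E\operatorname{Var}(g|Y_j),
$$
and likewise for $k$. Since $g^2\le1/\mu_{\min}$, we also have
$$
\mathrm{KL}(\nu\|\mu)\le\operatorname{Var}(g^2)\le\mathbb E\big(g^2-(\mathbb Eg)^2\big)^2\le\frac4{\mu_{\min}}\operatorname{Var}(g).
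$$
Thus (11) holds with $\kappa=\gamma\mu_{\min}/4$. Take the minimum over the finitely many $z_S$.

*Gaussian setting.* By (6), $\mu$ is a Gaussian law equivalent to $P$, and its covariance does not depend on $z_S$. Hence the correlation $\varrho$ of $Y_j$ and $Y_k$ under $\mu$ satisfies $|\varrho|<1$. Put $p=1+|\varrho|$. Nelson's hypercontractive inequality [22] states that
$$
\mathbb E_\mu\,f(Y_j)g(Y_k)\le\|f\|_{L^p(\mu_j)}\|g\|_{L^p(\mu_k)}
$$
for nonnegative $f,g$.

Take $f=(d\nu_j/d\mu_j)^{1/p}$ and $g=(d\nu_k/d\mu_k)^{1/p}$, so that the right side equals one. The Donsker–Varadhan inequality gives
$$
\mathbb E_\nu\log\big(f(Y_j)g(Y_k)\big)\le\mathrm{KL}(\nu\|\mu).
$$
This is (11) with $\kappa=1-|\varrho|$. ∎

## Appendix B: Proof of Lemma 1

For $S\subseteq[m]$ and any $j\in[m]$, let $\Pi_S(\cdot|\mathbf z_S,\mathbf y_j)$ be $\Pi_S(\cdot|\mathbf z_S)$ conditioned on $\mathbf Y_j=\mathbf y_j$. Define
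$$
\Delta_S^j\equiv\mathbb E\,\mathrm{KL}\big(P_{\mathbf Y|M_S,\mathbf Y_j}\,\big\|\,\Pi_S(\cdot|\mathbf Z_S,\mathbf Y_j)\big).
$$
By the chain rule, $\Delta_S-\Delta_S^j$ is the expected relative entropy between the $\mathbf Y_j$-marginals of $P_{\mathbf Y|M_S}$ and $\Pi_S(\cdot|\mathbf Z_S)$. In particular, $0\le\Delta_S^j\le\Delta_S<\infty$.

Suppose that $j\in S$. The densities of $\Pi_S$ and $\Pi_{S\setminus j}$ differ by a positive factor that depends on $\mathbf y$ only through $\mathbf y_j$. Therefore
$$
\Pi_S(\cdot|\mathbf z_S,\mathbf y_j)=\Pi_{S\setminus j}(\cdot|\mathbf z_{S\setminus j},\mathbf y_j).
$$
This reference measure does not depend on $M_j$. Inserting $P_{\mathbf Y|M_{S\setminus j},\mathbf Y_j}$ in the likelihood ratio gives
$$
\begin{aligned}
\Delta_S^j&=\Delta_{S\setminus j}^j+I(\mathbf Y;M_j\mid\mathbf Y_j,M_{S\setminus j})\\
&=\Delta_{S\setminus j}^j+H(M_j\mid\mathbf Y_j,M_{S\setminus j}),
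\end{aligned} \tag{12}
$$
where the last step holds because $M_j$ is a function of $\mathbf Y$.

First take $S=\{j\}$. Since $\Delta_\emptyset^j=0$, (12) and Proposition 3 give
$$
H(M_j|\mathbf Y_j)=\Delta_{\{j\}}^j\le\Delta_{\{j\}}\le n\delta_j.
$$
For general $S\ni j$, (12) then gives
$$
\Delta_S^j\le\Delta_{S\setminus j}+n\delta_j. \tag{13}
$$

Now let $|S|\ge2$. By Propositions 1 and 2, each product $\Pi_S(\cdot|\mathbf z_S)$ is $\mathsf{Sub}_S(\lambda_S)$. Apply this to $\nu=P_{\mathbf Y|M_S}$ and average over the messages:
$$
\sum_{j\in S}(\Delta_S-\Delta_S^j)\le\lambda_S\Delta_S.
$$
Rearranging and using (13) proves (8).

Finally, (9) follows by induction on $|S|$, starting from Proposition 3. In the inductive step, each $\delta_l$ with $l\in S$ occurs in $|S|-1$ of the bounds on the terms $\Delta_{S\setminus j}$. ∎

## Appendix C: Proof of Theorem 1

Part (i) is Lemma 1. The constant $C$ may change from line to line.

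*Step 1: additive statistics.* Let $F=\frac1n\sum_iF_i(Y(i),M_S)$. Assume that, for each value of $M_S$, every $F_i$ has mean zero under $\pi_S(\cdot|Z_S(i))$ and takes values in an interval of length one. Hoeffding's lemma gives
$$
\mathbb E_{\Pi_S}e^{tF}\le e^{t^2/(8n)},\qquad t\in\mathbb R.
$$
Apply the Donsker–Varadhan inequality to $\pm tF$ and to $t|F|$, conditionally on $M_S$. Averaging over $M_S$ and optimizing over $t>0$ yields
$$
|\mathbb EF|\le\sqrt{\frac{\Delta_S}{2n}},
\qquad
\mathbb E|F|\le\sqrt{\frac{\Delta_S+\log2}{2n}}. \tag{14}
$$

*Step 2: linear equations that determine $P^*$.* For a probability vector $\tau$ on pairs $(y,z)$ with $y\in\Omega$, consider the linear functionals
$$
\tau(y,z_S)-\tau(z_S)\pi_S(y|z_S)\qquad\text{for all }S\subseteq[m],\ y,\ z_S, \tag{15}
$$
and
$$
\tau(Z_j=z)\qquad\text{for all }j,z\text{ with }c_j(z)<1. \tag{16}
$$
They all vanish at $P^*$. We claim that $P^*$ is their only common zero.

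If (15) vanishes, then
$$
\tau(y,z_S)=P(y)\,q_S(z_S)\prod_{j\in S}w_j(y_j,z_j)
$$
for some $q_S\ge0$, with $q_\emptyset=1$. Fix $j\in S$, sum over $z_j$, and cancel the positive factors. This gives
$$
\sum_{z_j}q_S(z_S)\,w_j(y_j,z_j)=q_{S\setminus j}(z_{S\setminus j})
\qquad\text{for all }y_j\in\mathcal Y_j.
$$

Fix $z_{S\setminus j}$. If the right side is zero, then $q_S(z_S)=0$ for all $z_j$. Otherwise, put $q(z_j)=q_S(z_S)/q_{S\setminus j}(z_{S\setminus j})$. Then $V(z|y)=q(z)w_j(y,z)$ is a channel.

Since (16) vanishes, $q$ is supported on letters with $c_j=1$. The output law of $V$ is therefore $qc_j=q$. Consequently, under $V$,
$$
I(Y_j;Z_j)+\beta_j\mathbb Ed_j=\mathbb E\log w_j+\beta_j\mathbb Ed_j=R_j(D_j)+\beta_jD_j,
$$
by (2). Assumption A-RD gives $V=W_j$, so $q=Q_j$. In both cases $q_S=Q_j\otimes q_{S\setminus j}$. By induction $q_{[m]}=\bigotimes_jQ_j$, which proves the claim.

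*Step 3: proof of (ii).* Hoffman's bound [23] states that the distance to the solution set of a feasible finite system of linear equalities and inequalities is at most a constant times the violation of the system. By Step 2, $\|\tau-P^*\|_1$ is therefore at most $C$ times the sum of the absolute values of (15) and (16), for every probability vector $\tau$.

At $\tau=\hat\tau$, each functional in (15) is a statistic of the kind treated in Step 1. Each functional in (16) is nonnegative, and by (7) its mean is at most
$$
\min\Big\{1,\frac{\delta_j}{\log(1/c_j(z))}\Big\}\le C\sqrt\delta.
$$
Apply Hoffman's bound to $\mathbb E\hat\tau$ and to $\hat\tau$. Together with (14) and part (i), this proves (ii).

*Step 4: proof of (iii).* Put
$$
\bar\ell(y,a)=\mathbb E[\ell(\theta,a)|Y=y],
\qquad
L(z,a)=\sum_y\pi_{[m]}(y|z)\bar\ell(y,a).
$$
Any estimate $\hat{\boldsymbol\theta}(M)$ is a function of $\mathbf Y$. Independence over time therefore gives
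$$
\mathbb E\,\ell(\theta(i),\hat\theta(i))=\mathbb E\,\bar\ell(Y(i),\hat\theta(i)).
$$
Apply (14) with $F_i=\bar\ell(Y(i),\hat\theta(i))-L(Z(i),\hat\theta(i))$. Uniformly over estimators,
$$
\Big|\frac1n\sum_i\mathbb E\,\ell(\theta(i),\hat\theta(i))-\frac1n\sum_i\mathbb E\,L(Z(i),\hat\theta(i))\Big|\le C\sqrt\delta.
$$

For $\hat\theta(i)=\phi(Z(i))$, part (ii) shows that the second average is within $C\sqrt\delta$ of $D_\phi^*$. This proves the first bound in (iii). Taking the infimum over $\phi$ also gives $D^{\mathsf{CE}}\le D^*+C\sqrt\delta$.

For an arbitrary estimator, the second average is at least $\frac1n\sum_i\mathbb E\inf_aL(Z(i),a)$. By (ii), this is at least $D^*-C\sqrt\delta$.

*Step 5: proof of (iv).* The function $\log(\pi_S(y|z_S)/P(y))$ is bounded for $y\in\Omega$, and its mean under $P^*$ is $I(Y;Z_S^*)$. Apply (i) and (ii) to (5). ∎

## Appendix D: Proof of Theorem 2

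*The target law.* Subtract a constant from $u,\psi_j,\psi_k$ and rescale them, so that $\mathbb Eu(Y)=0$ and $|\psi_j|,|\psi_k|<1$. For $t\in\{-1,1\}$ and $l\in\{j,k\}$, put
$$
G_l(t|z_l)=\frac{1+t\psi_l(z_l)}2,
\qquad
G(t|y)=\frac{1+tu(y)}2.
$$
By (10), $u(y)$ is a function of $y_l$, and $\sum_{z_l}W_l(z_l|y_l)G_l(t|z_l)=G(t|y)$. Hence
$$
V_l(z_l|y_l,t)=\frac{W_l(z_l|y_l)\,G_l(t|z_l)}{G(t|y)}
$$
is a channel.

Given $Y$, draw $T$ from $G$. Then draw the reproductions independently, using $V_l$ for $l\in\{j,k\}$ and $W_l$ for the other terminals. The joint law is
$$
\tilde P(y,t,z)=P^*(y,z)\,\frac{G_j(t|z_j)\,G_k(t|z_k)}{G(t|y)}. \tag{17}
$$

For $l\in\{j,k\}$, the triple $(Y_l,Z_l,T)$ is a Markov chain with transitions $W_l$ and $G_l$. Thus the distortion is $D_l$, and
$$
I(u(Y);T)+I(Y_l;Z_l|T)=I(Y_l;Z_l,T)=R_l(D_l). \tag{18}
$$
Summing (17) over $t$ gives
$$
\tilde P(y,z)=P^*(y,z)\Big[1+\frac{(\psi_j(z_j)-u(y))(\psi_k(z_k)-u(y))}{1-u(y)^2}\Big].
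$$
Since $u$ is nonconstant, $\psi_j$ and $\psi_k$ are nonconstant on the supports of $Q_j$ and $Q_k$. This law therefore differs from $P^*$.

*The codes.* We use the strong functional representation lemma in its conditional form [24]. For finite random variables $(X,B,U)$, there is a seed $\Xi$, independent of $(X,B)$, such that $U$ can be realized as a function of $(X,B,\Xi)$. Moreover, with all quantities in bits and $I=I(X;U|B)$,
$$
H(U|B,\Xi)\le I+\log_2(I+1)+4.
$$

Apply the lemma to blocks of length $n$, with mutually independent seeds that are independent of $\mathbf Y$. Terminals $j$ and $k$ use one shared seed to generate the same sequence $\mathbf T$ from $(u(Y(i)))_{i\le n}$. Each $l\in\{j,k\}$ then generates $\mathbf Z_l$ from $(\mathbf Y_l,\mathbf T)$ and sends $M_l=(\mathbf T,\mathbf Z_l)$. Every other terminal generates $\mathbf Z_l$ from $\mathbf Y_l$ and sends it.

Averaged over the seeds, the triples $(Y(i),T(i),Z(i))$ are independent with law $\tilde P$. Their empirical distribution therefore converges to $\tilde P$ in expected $\ell_1$ distance. By (18) and the lemma, the excess $\delta$ of the codes obtained by fixing the seeds has mean $O(\log n/n)$.

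Both the excess and the expected distance are nonnegative for every value of the seeds. We may therefore fix seeds for which both tend to zero. This gives separate deterministic good codes with limiting type $\tilde P$. Their distortions tend to $D_l$, and by (3) their rates tend to $R_l(D_l)$.

*The task.* Choose $y,y'\in\Omega$ with $u(y)<u(y')$. Let $z^\circ$ maximize $P^*(y,z)/P^*(y',z)$ over the support of $Z^*$, and call the maximum $\Lambda$. It is finite and positive because the $w_l$ are positive. By (17),
$$
\Lambda'\equiv\frac{\tilde P(y,1,z^\circ)}{\tilde P(y',1,z^\circ)}=\Lambda\,\frac{1+u(y')}{1+u(y)}>\Lambda.
$$
Pick $\xi\in(\Lambda,\Lambda')$, take $\theta=Y$, and define
$$
\ell(\theta,0)=0,
\qquad
\ell(\theta,1)=\xi\,\mathbf 1\{\theta=y'\}-\mathbf 1\{\theta=y\}.
$$

Under $P^*$, action $1$ has positive conditional expected loss for every value of $Z^*$. Hence $D^*=0$. For our codes, take action $1$ at time $i$ exactly when $(T(i),Z(i))=(1,z^\circ)$. This rule is a function of the messages, and its risk converges to
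$$
\xi\tilde P(y',1,z^\circ)-\tilde P(y,1,z^\circ)<0.
$$
An increasing affine transformation brings the loss into $[0,1]$. ∎

## Appendix E: Proof of Theorem 3

*(i)* Put $\Delta=\Delta_{[m]}$, so that $\Delta\le C_mn\delta$ by Lemma 1.

First let $\theta$ be scalar. Write $\theta=X+N$, where $X=\mathbb E[\theta|Y]$ is linear in $Y$, and $N$ is independent of $Y$ with variance $\sigma^2$. Under $\pi_{[m]}(\cdot|z)$, the variable $X$ has law $\mathcal N(\phi^*(z),v)$, with $v$ independent of $z$. Thus $D^*=\sigma^2+v$.

An estimate $\mathbf a(M)$ has risk $\sigma^2+s$, where
$$
s=\frac1n\mathbb E\|\mathbf X-\mathbf a\|_2^2.
$$
We consider the two estimates $a(i)=\phi^*(Z(i))$ and $\mathbf a=\mathbb E[\mathbf X|M]$. The second attains $D^{\mathsf{CE}}$. If $v=0$, then $X=0$ almost surely and $s=0$ for both. Assume from now on that $v>0$.

For either estimate,
$$
\begin{aligned}
\Delta&\ge\mathbb E\,\mathrm{KL}\big(P_{\mathbf X|M}\,\|\,\mathcal N(\mathbf a,vI_n)\big)\\
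&=-h(\mathbf X|M)+\frac n2\log(2\pi v)+\frac{ns}{2v}.
\end{aligned}
$$
For the first estimate, the inequality is data processing. It persists for the second because the conditional mean minimizes $s$.

The maximum entropy bound gives $h(\mathbf X|M)\le\frac n2\log(2\pi es)$. Therefore
$$
\frac{2\Delta}n\ge\frac sv-1-\log\frac sv\ge\Big(\sqrt{\frac sv}-1\Big)^2,
$$
and so $|\sqrt s-\sqrt v|\le\sqrt{2vC_m\delta}$.

For a vector signal, apply this to each coordinate $b$ of $\theta$. The square roots of the CE risk and of $D^*$ are the Euclidean norms of $(\sigma_b,\sqrt{s_b})_b$ and $(\sigma_b,\sqrt{v_b})_b$. The triangle inequality and $\sum_bv_b\le D^*$ prove (i).

*(ii)* Group together the terminals whose data agree up to sign. In each group, choose a representative with the least target distortion. Let $S$ be the set of representatives.

The Gaussian source is successively refinable [25]. Hence there are separate good codes for which every message in a group is a function of its representative's message. The representatives satisfy A-GK, so part (i), applied to them with $\theta=Y_j$, gives
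$$
D^{\mathsf{CE}}\to\operatorname{Var}(Y_j|Z_S^*)>0.
$$
The group of $j$ contains a terminal outside $S$. Its test channel supplies a further observation of $\pm Y_j$ in independent Gaussian noise, which strictly reduces this variance. Thus $D^*=\operatorname{Var}(Y_j|Z^*)<\operatorname{Var}(Y_j|Z_S^*)$. ∎
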